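# Connectivity-Contrastive Learning by Pair Reversal: A Short Proof of Identifiability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Connectivity-contrastive learning (CCL) recovers independent latent components from nonlinear mixtures observed at the nodes of a network. The proof of this result by Morioka and Hyvärinen (2023) uses belief propagation, two matrix-rank arguments, and third derivatives. We give a short proof which uses none of these. The idea is to compare a pair of nodes with the same pair in reverse order. The cross-derivative of the resulting log-odds has one term for each learned feature, and that term vanishes when the feature agrees at the two nodes. The features can therefore be examined one at a time. The proof covers the full theorem and needs only weak consequences of its rank and asymmetry assumptions. It also avoids a formula for pairwise marginals which the original proof uses outside its range of validity.

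## 1 INTRODUCTION

Nonlinear independent component analysis (NICA) seeks independent sources behind data that have passed through an unknown invertible map. Independence alone does not determine the sources (Hyvärinen and Pajunen, 1999). Identifiability results therefore draw on further structure, such as nonstationarity (Hyvärinen and Morioka, 2016), temporal or spatial dependence (Hyvärinen and Morioka, 2017; Hälvä et al., 2021; Schell and Oberhauser, 2023), or an auxiliary variable (Hyvärinen et al., 2019).

Morioka and Hyvärinen (2023), abbreviated MH below, take this structure from a network. Each source has its own causal graph on a common set of nodes, and a classifier is trained to tell which ordered pair of nodes produced a given pair of observations. Their main theorem says that the features of the optimal classifier are the sources, up to order and scalar transformations. Their proof, the only one known to us, compares every node-pair with a pivot pair and analyzes the resulting linear system.

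Here we show that it suffices to compare the label $(a,b)$ with the label $(b,a)$. This gives one scalar identity, and the theorem follows from its cross-derivative without forming any matrix. The complete proof is in Supplementary Material A. It relies only on Bayes' rule and elementary analysis.

## 2 MODEL DEFINITION

We use the model of MH. Let $\mathcal V$ be a finite set of nodes and $\mathcal E$ the set of all ordered pairs of distinct nodes. For a function $\phi$ of two real variables, $\phi^{12}$ denotes its mixed second derivative.

**Latent Components** A latent matrix $(s_{aj})$ has rows $a\in\mathcal V$ and mutually independent columns $j=1,\dots,d$. Column $j$ has density

$$
p_j\big((s_{aj})_{a\in\mathcal V}\big)\propto\prod_{a\in\mathcal V}\bar q_{aj}(s_{aj})\prod_{(a,b)\in\mathcal E}\exp\big(\lambda^j_{ab}\,\phi_j(s_{aj},s_{bj})\big),\tag{1}
$$

where $\bar q_{aj}>0$. The *graph of component $j$* joins $a$ and $b$ when $\lambda^j_{ab}$ or $\lambda^j_{ba}$ is nonzero. We write $p^j_{ab}$ for the marginal density of $(s_{aj},s_{bj})$.

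**Observation Model** Each row $\mathbf s_a$ is seen only through

$$
\mathbf x_a=\mathbf f(\mathbf s_a),\tag{2}
$$

with the same unknown map $\mathbf f:\mathbb R^d\to\mathbb R^d$ at every node.

**Illustrative Example** Let $q$ be the standard normal density, and for $0<r<1$ put

$$
\kappa_r(\alpha,\beta)=\log\big(1+r\tanh\alpha\,\tanh^3\beta\big).
$$

Consider one component on the chain $1\to2\to3$, with $\bar q_a=q$, $\phi=\kappa_{1/2}$, and $\lambda_{12}=\lambda_{23}=1$ the only nonzero coefficients. Since $\tanh$ is odd, integration gives

$$
p_{12}(\alpha,\beta)=p_{23}(\alpha,\beta)=q(\alpha)q(\beta)e^{\kappa_{1/2}(\alpha,\beta)},\qquad p_{13}(\alpha,\beta)=q(\alpha)q(\beta)e^{\kappa_\rho(\alpha,\beta)},\tag{3}
$$

where $\rho=\frac14\int q\tanh^4\in(0,\frac14)$. Nodes 1 and 3 are dependent although $\lambda_{13}=\lambda_{31}=0$. For this reason our proof computes marginals only on edges.

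## 3 CONNECTIVITY-CONTRASTIVE LEARNING

CCL draws a label $(a,b)$ uniformly from $\mathcal E$ and predicts it from $(\mathbf x_a,\mathbf x_b)$ by multinomial logistic regression with the cross-entropy loss. On an input $(\mathbf x,\mathbf x')$, the logit of the label $(a,b)$ is $\sum_j z^j_{ab}(h_j(\mathbf x),h_j(\mathbf x'))$, where

$$
z^j_{ab}(\alpha,\beta)=w^j_{ab}\psi_j(\alpha,\beta)+w^j_{ba}\psi_j(\beta,\alpha)+\bar\psi^j_{ab}(\alpha)+\bar\psi^j_{ba}(\beta)+\theta_{ab}.\tag{4}
$$

The feature map $\mathbf h=(h_1,\dots,h_d)$ and all the functions and coefficients in Eq. 4 are learned.

MH leave the degree of smoothness implicit. Their proof differentiates $\psi_j$ three times and $\mathbf h\circ\mathbf f$ twice, and takes the Jacobian of the latter to be nonsingular. We need less: $\phi_j$ and $\psi_j$ are $C^2$, and "smooth and invertible" means a $C^1$ diffeomorphism. The following is Theorem 1 of MH, with their numbering of the assumptions.

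**Theorem 1.** *Suppose that:*

1. *($\mathbf X$) The observations obey Eq. 2, with $\mathbf f$ smooth and invertible.*

2. *($\mathbf S$) The latent columns are independent and have the densities in Eq. 1.*

3. *($\phi$) For each $j$, some $(\alpha,\beta)$ satisfies $\phi_j^{12}(\alpha,\beta)\ne\phi_j^{12}(\beta,\alpha)$.*

4. *($\boldsymbol\lambda$) The graph of each component is a forest. For some pivot $(a^*,b^*)\in\mathcal E$, the $2d$ vectors*
$$
(\lambda^j_{ab}-\lambda^j_{a^*b^*})_{(a,b)\in\mathcal E},\qquad(\lambda^j_{ba}-\lambda^j_{b^*a^*})_{(a,b)\in\mathcal E},\qquad j=1,\dots,d,
$$
*are linearly independent.*

5. *(CCL) The classifier is trained with universal approximation capability on unlimited data, in the sense that its softmax output equals the posterior of the label almost surely.*

6. *($\mathbf h$) The learned feature map is smooth and invertible.*

7. *($\psi$) For each $j$ and almost every $(\alpha,\beta)$,*
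$$
\frac{\partial}{\partial\alpha}\log\psi_j^{12}(\alpha,\beta)\ne\frac{\partial}{\partial\alpha}\log\psi_j^{12}(\beta,\alpha).
$$

*Then there are a permutation $\sigma$ and invertible scalar functions $g_j$ such that $h_j(\mathbf f(\mathbf s))=g_j(s_{\sigma(j)})$ for all $\mathbf s\in\mathbb R^d$ and all $j$. In particular, $h_j(\mathbf x_a)=g_j(s_{a\sigma(j)})$ at every node and in every sample.*

The proof, in Supplementary Material A, studies the log-odds of $(a,b)$ against $(b,a)$. By independence, it has no interaction between component $k$ at one node and a different component $l$ at the other. By antisymmetry, a feature contributes nothing to this interaction when it takes the same value at both nodes. Making all features but one agree then shows that the remaining feature, if it contributes at all, cannot depend on both $k$ and $l$.

The rank condition in Assumption 4 is used only to find, for each $k$, a pair with $\lambda^k_{ab}\ne\lambda^k_{ba}$. Acyclicity is used only to know that this one edge lies on no cycle. The conclusion therefore survives if the components have identical graphs and weights, or have cycles elsewhere.

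Assumption 7 is used only to know that $\psi^{12}_j(\alpha,\beta)\ne\psi^{12}_j(\beta,\alpha)$ on a dense set.

Assumption 5 is written out in the sense in which MH use it to obtain their Eq. 10. As in their paper, consistency is a statement about this population optimum. We use the assumption only for the odds of one pair against its reverse per component.

## 4 ROLE OF THE OPTIMALITY ASSUMPTION

The assumptions can hold together. For example, take $d+1\ge3$ nodes, give component $j$ the single edge $j\to j+1$ with weight 1, and set $\bar q_{aj}=q$ and $\phi_j=\kappa_{1/2}$. The posterior is attained by $\mathbf h=\mathbf f^{-1}$, $\psi_j=\phi_j$ and $w=\lambda$, with the other terms zero. Assumptions 3 and 7 are checked for $\kappa_r$ in Supplementary Material B.

For general forests, however, logits of the form in Eq. 4 need not be able to express the posterior. One might hope to replace Assumption 5 by the requirement that training drives the loss to its infimum within this class. The next result, proven in Supplementary Material B, rules out that reading. It plays no part in the proof of Theorem 1.

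**Proposition 1.** *There are a model satisfying Assumptions 1–4 and a classifier satisfying Assumptions 6–7 with the following property. The population loss of this classifier is strictly below the infimum over all classifiers of the form in Eq. 4 whose features satisfy the conclusion of Theorem 1.*

## 5 DISCUSSION

Our proof shares its first and last moves with that of MH, namely Bayes' rule and the connectedness of $\mathbb R^d$. Between them, MH proceed as follows:

- They express all pairwise marginals by belief propagation.
- They stack $|\mathcal E|$ equations and transfer full rank from the true coefficients to the learned weights.
- They take third derivatives and invert a $2d\times2d$ matrix of derivatives of the $\psi_j$.

We replace these steps by the vanishing of an antisymmetric function on the diagonal, together with the marginal on a single edge.

The shorter route also bypasses two gaps. First, Eq. 7 of MH is the formula for the marginal on an edge of a tree, but it is applied to every node-pair. In our chain example it would make nodes 1 and 3 independent, contrary to Eq. 3. Second, the matrix of cross-derivatives in their Eq. 15 is invertible only if $\phi_j^{12}(\alpha,\beta)^2\ne\phi_j^{12}(\beta,\alpha)^2$. This does not follow from Assumption 3, as $\phi_j(\alpha,\beta)=\sin(\alpha-\beta)$ shows. Our proof uses neither assertion.

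We make no claim about the second theorem of MH, which concerns recovery of the graphs under additional assumptions. Earlier sources of the ideas used here are described in Supplementary Material C.

## 6 CONCLUSION

The identifiability of the latent components in CCL follows from the contrast between a node-pair and its reverse. This contrast isolates the learned features one at a time, so the proof needs one cross-derivative and one asymmetric edge per component. Differences between the graphs of the components are not needed.

## A PROOF OF THEOREM 1

Put $\mathbf v=\mathbf h\circ\mathbf f$ and

$$
m_j(\alpha,\beta)=\psi_j^{12}(\alpha,\beta)-\psi_j^{12}(\beta,\alpha).
$$

Clearly $m_j(\alpha,\alpha)=0$. On the other hand, $m_j\ne0$ on a dense set, because the inequality in Assumption 7 fails throughout any open set on which $m_j=0$.

For functions of $(\mathbf s,\mathbf t)\in\mathbb R^d\times\mathbb R^d$, write $D_{kl}=\partial^2/\partial s_k\partial t_l$. Note that $D_{kl}$ annihilates any continuous function which is almost everywhere a sum of terms, each free of $s_k$ or free of $t_l$. Indeed, for fixed increments, its double difference in $s_k$ and $t_l$ vanishes almost everywhere, and hence everywhere. The individual terms need not be smooth.

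**Step 1: Reversing a pair.** Fix $(a,b)\in\mathcal E$, and define $c_j=w^j_{ab}-w^j_{ba}$ and

$$
F(\mathbf s,\mathbf t)=\sum_{j=1}^d c_j\big[\psi_j(v_j(\mathbf s),v_j(\mathbf t))-\psi_j(v_j(\mathbf t),v_j(\mathbf s))\big].
$$

By Eq. 4, $F$ is the classifier's log-odds of $(a,b)$ against $(b,a)$ on the input $(\mathbf f(\mathbf s),\mathbf f(\mathbf t))$, up to a function of $\mathbf s$ and a function of $\mathbf t$. Since $\mathbf f$ is invertible, conditioning on this input is the same as conditioning on $(\mathbf s,\mathbf t)$. Assumption 5, Bayes' rule and independence of the components therefore give

$$
F(\mathbf s,\mathbf t)=\sum_{k=1}^d\log\frac{p^k_{ab}(s_k,t_k)}{p^k_{ab}(t_k,s_k)}+A(\mathbf s)+B(\mathbf t)\tag{5}
$$

for some functions $A$ and $B$. This holds Lebesgue-almost everywhere because the densities are positive. Hence $D_{kl}F=0$ for $k\ne l$. Meanwhile, for all $k$ and $l$, the chain rule gives

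$$
D_{kl}F(\mathbf s,\mathbf t)=\sum_{j=1}^d c_j\,m_j(v_j(\mathbf s),v_j(\mathbf t))\,\partial_kv_j(\mathbf s)\,\partial_lv_j(\mathbf t).\tag{6}
$$

**Step 2: If $c_j\neq0$, then $v_j$ is a strictly monotone function of one coordinate.** Fix $\mathbf u\in\mathbb R^d$ and $k\ne l$. Let $\boldsymbol\gamma(\alpha)$ be the point whose image under $\mathbf v$ is $\mathbf v(\mathbf u)$ with the $j$-th entry replaced by $\alpha$. In Eq. 6, take $\mathbf s=\boldsymbol\gamma(\alpha)$ and $\mathbf t=\boldsymbol\gamma(\beta)$. Each term with index $i\ne j$ contains the factor $m_i(v_i(\mathbf u),v_i(\mathbf u))=0$, so

$$
m_j(\alpha,\beta)\,\partial_kv_j(\boldsymbol\gamma(\alpha))\,\partial_lv_j(\boldsymbol\gamma(\beta))=0.
$$

Let $(\alpha,\beta)\to(v_j(\mathbf u),v_j(\mathbf u))$ through points where $m_j\ne0$. By continuity,

$$
\partial_kv_j(\mathbf u)\,\partial_lv_j(\mathbf u)=0.\tag{7}
$$

Thus the open sets $U_k=\{\partial_kv_j\ne0\}$, $k=1,\dots,d$, are disjoint. They cover $\mathbb R^d$, since the Jacobian of $\mathbf v$ has no zero row. By connectedness, one of them is all of $\mathbb R^d$ and the others are empty, which proves the claim.

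**Step 3: Every coordinate occurs.** Fix $k$. Some pair $(a,b)$ has $\lambda^k_{ab}\ne\lambda^k_{ba}$, since otherwise the two vectors for component $k$ in Assumption 4 would coincide. Apply Steps 1 and 2 to this pair.

The pair is an edge of the forest of component $k$. The nodes therefore split into two sets, one containing $a$ and the other containing $b$, which are joined by no other edge. Integrating the remaining variables out of Eq. 1, separately in the two sets, yields

$$
p^k_{ab}(\alpha,\beta)=\mu(\alpha)\,\nu(\beta)\exp\big(\lambda^k_{ab}\phi_k(\alpha,\beta)+\lambda^k_{ba}\phi_k(\beta,\alpha)\big),
$$

with $\mu$ and $\nu$ positive and almost everywhere finite. So, by Eq. 5, $F$ differs from $(\lambda^k_{ab}-\lambda^k_{ba})[\phi_k(s_k,t_k)-\phi_k(t_k,s_k)]$ only by terms free of $s_k$ or free of $t_k$. It follows that

$$
D_{kk}F=(\lambda^k_{ab}-\lambda^k_{ba})\big[\phi_k^{12}(s_k,t_k)-\phi_k^{12}(t_k,s_k)\big],
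$$

which is not identically zero, by Assumption 3. By Eq. 6, some $j$ has $c_j\ne0$ and $\partial_kv_j\not\equiv0$. By Step 2, this $v_j$ is a strictly monotone function of $s_k$ alone.

Different $k$ must give different $j$, so the assignment $k\mapsto j$ is a permutation of $\{1,\dots,d\}$. Its inverse is the required $\sigma$. ∎

**Remark (Singular Jacobians).** The theorem remains true if $\mathbf f$ and $\mathbf h$ are merely $C^1$ and injective. By invariance of domain, a continuous injection $\mathbb R^d\to\mathbb R^d$ is a homeomorphism onto an open set. So $\boldsymbol\gamma$ is defined and continuous near $v_j(\mathbf u)$, and the sets $U_k$ are again disjoint.

Let $\mathbf u\in U_k$. Near any point of $U_k$, the function $v_j$ depends on $s_k$ only. The subset of the hyperplane $\{s_k=u_k\}$ on which $\partial_kv_j=\partial_kv_j(\mathbf u)$ is thus relatively open as well as closed, so $U_k$ contains that hyperplane. Such hyperplanes for different $k$ intersect, so at most one $U_k$ is nonempty. Step 3 gives the permutation as before, and each $g_j$ is injective because $\mathbf v$ is.

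## B PROOF OF PROPOSITION 1

**The Functions $\kappa_r$** Differentiation gives

$$
\kappa_r^{12}(\alpha,\beta)=\frac{r\,(\tanh)'(\alpha)\,(\tanh^3)'(\beta)}{(1+r\tanh\alpha\tanh^3\beta)^2}.
$$

This is positive for $\beta\ne0$ and zero for $\beta=0$, so $\kappa_r$ satisfies Assumption 3. For fixed $\beta\ne0$, the function $\alpha\mapsto\log\kappa_r^{12}(\alpha,\beta)-\log\kappa_r^{12}(\beta,\alpha)$ is analytic on each side of $0$ and tends to infinity as $\alpha\to0$. Its derivative therefore has only countably many zeros, so $\kappa_r$ also satisfies Assumption 7.

**The Model** Take three nodes, $d=2$, and $\mathbf f$ the identity. Component 1 is the chain of Section 2. Component 2 has $\bar q_{a2}=q$, $\phi_2=\kappa_{1/2}$, and the single nonzero coefficient $\lambda^2_{12}=\varepsilon>0$. With pivot $(1,3)$, the vectors in Assumption 4 are

$$
\mathbf e_{12}+\mathbf e_{23},\qquad\mathbf e_{21}+\mathbf e_{32},\qquad\varepsilon\mathbf e_{12},\qquad\varepsilon\mathbf e_{21},
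$$

where the $\mathbf e_{ab}$ are the standard basis of $\mathbb R^{\mathcal E}$. Hence Assumptions 1–4 hold.

Let $L_\varepsilon$ denote the population loss. Since $\phi_2$ is bounded and the pointwise loss is nonnegative, there is a constant $C$ such that $e^{-C\varepsilon}L_0\le L_\varepsilon\le e^{C\varepsilon}L_0$ for every classifier. A strict gap at $\varepsilon=0$ thus persists for small $\varepsilon>0$. We set $\varepsilon=0$ from now on, and write $L^*$ for the loss of the true posterior.

**Mixed Features Approach $L^*$** For $\delta>0$, choose

$$
\mathbf h(\mathbf s)=(s_1,s_1+\delta s_2),\qquad\psi_1=\kappa_{1/2},\qquad\psi_2=\kappa_\rho,\qquad w^1_{12}=w^1_{23}=w^2_{13}=1,
$$

with all other terms zero. Assumptions 6 and 7 hold. As $\delta\to0$ the logits stay bounded and, by Eq. 3, converge to logits of the true posterior. So the loss tends to $L^*$.

**Separated Features Do Not** Suppose that classifiers satisfying the conclusion of Theorem 1 have losses tending to $L^*$. On an input $(\mathbf s,\mathbf t)$, the pair $(s_2,t_2)$ is independent of the label and $(s_1,t_1)$ jointly. By Fubini's theorem, we can freeze $(s_2,t_2)$ in each classifier at a value that does not increase its loss.

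Only one feature now varies. So the log-odds $G$ of $(1,2)$ against $(2,1)$ and the log-odds $H$ of $(1,3)$ against $(3,1)$ are multiples of a single function of $(s_1,t_1)$, up to univariate terms. For a rectangle $R$ with opposite corners $(\alpha,\beta)$ and $(\alpha',\beta')$, put

$$
\Delta_RG=G(\alpha,\beta)-G(\alpha,\beta')-G(\alpha',\beta)+G(\alpha',\beta').
$$

This operation removes univariate terms, so for all rectangles $R$ and $R'$,

$$
\Delta_RG\;\Delta_{R'}H=\Delta_{R'}G\;\Delta_RH.\tag{8}
$$

The excess loss is the expected Kullback–Leibler divergence between the true posterior and the output. Along a subsequence, the outputs therefore converge almost everywhere to the posterior. By Eq. 3, this gives $G\to K_{1/2}$ and $H\to K_\rho$, where $K_r(\alpha,\beta)=\kappa_r(\alpha,\beta)-\kappa_r(\beta,\alpha)$.

The limits satisfy Eq. 8 for almost all pairs of rectangles, and by continuity for all. They vanish on the axes, so rectangles with a corner at the origin show that $K_\rho=cK_{1/2}$ for a constant $c$. With $x=\tanh\alpha$ and $y=\tanh\beta$,

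$$
K_r=r\,(xy^3-x^3y)-\frac{r^2}{2}\,(x^2y^6-x^6y^2)+\cdots.
$$

Comparing coefficients gives $c=2\rho=4\rho^2$, which is impossible for $0<\rho<\frac14$. The infimum over separated features thus exceeds $L^*$, and the mixed classifier with small $\delta$ has loss below it. ∎

## C RELATED WORKS

**Cross-Derivatives in Nonlinear ICA** Reading an optimal classifier as a density ratio is standard (Gutmann and Hyvärinen, 2012; Hyvärinen and Morioka, 2016). Differentiating once in each member of a pair of observations is the method of Hyvärinen and Morioka (2017), developed by Hälvä et al. (2021) and Schell and Oberhauser (2023). That line of work is the closest to ours in technique. It also evaluates cross-derivatives at coinciding arguments, but then separates the components by a matrix argument under conditions such as non-quasi-Gaussianity. Aiming for Eq. 7 and concluding by continuity follows Hyvärinen et al. (2019) and MH. The fact used in our remark, that Eq. 7 alone forces dependence on one variable, appears for the plane in Bruckner et al. (1991).

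**Reversal as a Contrast** Likelihood ratios between two directions are an established tool in causal discovery (Hyvärinen and Smith, 2013). Classifiers of forward against reversed trajectories have been used to study the arrow of time (Seif et al., 2021). What we add is the use of reversal to cancel every term but one in Eq. 6.

**Grouped Causal Representation Learning** Morioka and Hyvärinen (2024) prove identifiability for a broader model with grouped variables. Their theorem imposes conditions on second and third derivatives of $\phi$ on every open set, and their estimator contrasts real data with shuffled data. It therefore does not contain Theorem 1, which asks for asymmetry of $\phi_j$ at a single point and concerns the node-pair classifier.
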